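# A short proof of posterior contraction in low-rank latent-cluster regression for mixed outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Kang model Gaussian, Bernoulli and negative binomial outcomes by a finite mixture of low-rank regressions. Their theory rests on a theorem stating that the posterior contracts in integrated Hellinger distance at the rate $\sqrt{d_n\log n/n}$. We prove this theorem from first principles, using a rounding of the linear predictors and Markov's inequality. The proof uses no tests, Kullback–Leibler neighborhoods or general contraction theorem. It removes the identifiability and sieve-entropy hypotheses, and it allows the numbers of predictors and responses to grow. We also derive the rates for parameters and singular subspaces under a condition on the design, and we show by example that identifiability of the truth does not suffice for the parameter rate.

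## 1 Introduction

Health studies often measure continuous, binary and count outcomes on units drawn from several unobserved subpopulations. For such data, Huang and Kang [1] give each subpopulation its own intercept and low-rank coefficient matrix. The basic guarantee for their procedure is Hellinger contraction of the posterior [1, Theorem 5.2], from which their other asymptotic results are derived.

Their argument passes through five lemmas on Kullback–Leibler divergence, Lipschitz control and prior support. It then appeals to an assumed sieve of small entropy, to the existence of exponentially powerful tests, and to the general contraction theorem for i.i.d. models.

A more direct route is available. If $\Lambda_\theta$ is the likelihood ratio against the truth, then for any set $A$ of parameters,

$$
\Pi(A\mid\text{data})\le \Big(\sup_{\theta\in A}\Lambda_\theta\Big)^{1/2}\ \frac{\int_A\Lambda_\theta^{1/2}\,d\Pi}{\int\Lambda_\theta\,d\Pi}. \tag{1.1}
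$$

The mean of $\Lambda_\theta^{1/2}$ is exactly $(1-d_H^2)^n$, where $d_H$ is the integrated Hellinger distance to the truth. The supremum and the denominator therefore need only crude bounds of the form $n^{\pm Cd_n}$. Both follow from one observation: rounding the linear predictors changes the likelihood very little.

This paper makes three contributions. The main one is a self-contained proof of [1, Theorem 5.2] along these lines, under fewer hypotheses. The second is a derivation of the parameter and eigenspace rates. The third is an example showing why that derivation needs a condition on the design.

Section 2 credits the ideas used. Sections 3 and 4 recall the model and prior, Section 5 states the results, and Section 6 discusses their scope. The whole proof of the main theorem is in Sections A.1–A.4.

## 2 Related Work

The argument draws on three lines of work.

The first is posterior asymptotics. The testing approach followed in [1] is that of Ghosal, Ghosh and van der Vaart [2]. Walker, Lijoi and Prünster [3] replace tests by a summability condition on the prior masses of Hellinger balls. Fractional posteriors need only a prior mass condition [4], but they are a different procedure. Inequality (1.1) is due to Walker and Hjort [5], who used it for consistency. Closest in spirit to our proof is the work of Bariletto and Walker [6], who prove consistency of infinite Gaussian mixtures by controlling the largest likelihood ratio while restricting only the scale parameter.

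The second is the study of maximized likelihoods. The mean of the largest likelihood ratio is Shtarkov's integral [7]. Chardon, Pathak and Zhivotovskiy [8] bound it for logistic regression, with unrestricted design and coefficients, through hyperplane arrangements. Lemma A.3 is a cruder bound of this kind for low-rank mixtures with three response families. It uses a weak form of Warren's sign-pattern bound [9], which we prove by the critical-point method of real algebraic geometry [10].

The third is mixture identifiability. Deducing parameter rates from linear independence of derivatives goes back to Chen [11], as does the slow rate at coinciding components. Do, Do and Nguyen [12] develop this method for regression mixtures on compact parameter spaces, and Hennig [13] shows how hyperplanes in the design affect identifiability. Our example also uses the familiar principle that sets of very small prior mass have small posterior mass; see [14].

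## 3 The Latent-Cluster Low-Rank Model

The observations $(X_i,Y_i)\in\mathbb R^p\times\mathbb R^q$, $i\le n$, are i.i.d., with $X_i\sim P_X$. The conditional density of the response is

$$
f_\theta(y\mid x)=\sum_{k=1}^K\pi_k\prod_{j=1}^q f_j\big(y_j;\eta_{kj}(x),\psi_j\big),\qquad \eta_k(x)=\mu_k+B_k^\top x .
$$

Here $B_k=L_kR_k^\top$, with $L_k\in\mathbb R^{p\times r_{\max}}$ and $R_k\in\mathbb R^{q\times r_{\max}}$. The coordinates are of three types.

- For $j\in\mathcal J_G$, $f_j$ is normal with mean $\eta$ and precision $\psi_j=\sigma_j^{-2}$.
- For $j\in\mathcal J_B$, $f_j(y;\eta)=e^{\eta y}/(1+e^\eta)$ on $\{0,1\}$. There is no $\psi_j$, and statements about it are to be ignored.
- For $j\in\mathcal J_{NB}$, $f_j(y;\eta,\psi)=\binom{y+\psi-1}{y}e^{\eta y}(1+e^\eta)^{-y-\psi}$ on $\{0,1,\dots\}$, with size $\psi_j=r_j$.

The parameter is $\theta=(\pi,\mu_{1:K},B_{1:K},\psi)$, with each $\psi_j\in(0,\infty)$. A subscript $0$ marks true values.

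## 4 Priors and Posterior

We use the prior of [1, Section 4.1], which has the following independent blocks.

- The weights $\pi$ are Dirichlet.
- Each $\psi_j$ is Gamma.
- The $\mu_{kj}$ are independent $\mathcal N(0,\sigma_\mu^2)$ given $\sigma_\mu$, where $\sigma_\mu^{-2}$ is fixed or Gamma.
- The factors follow the multiplicative gamma process [15]. Given independent Gamma variables $\phi_k$ and $\delta_{kh}$, the entries in column $h$ of $L_k$ and $R_k$ are independent centered normals with precision $\phi_k\delta_{k1}\cdots\delta_{kh}$.

All Dirichlet and Gamma parameters are fixed. The posterior is

$$
\Pi(A\mid\text{data})=\frac{\int_A\Lambda_\theta\,d\Pi}{\int\Lambda_\theta\,d\Pi},\qquad \Lambda_\theta=\prod_{i=1}^n\frac{f_\theta(Y_i\mid X_i)}{f_{\theta_0}(Y_i\mid X_i)} .
$$

## 5 Theoretical Properties

The positive integers $K$ and $r_{\max}$ are fixed. The symbols $\mathbb P$ and $\mathbb E$ refer to sampling under $\theta_0$.

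### 5.1 Targets and metrics

As in [1], put

$$
d_n=(K-1)+Kq+Kr_{\max}(p+q)+|\mathcal J_G|+|\mathcal J_{NB}|,\qquad \varepsilon_n=\sqrt{d_n\log n/n},
$$

$$
d_H^2(\theta,\theta_0)=\frac12\iint\Big(\sqrt{f_\theta(y\mid x)}-\sqrt{f_{\theta_0}(y\mid x)}\Big)^2dy\,P_X(dx),
$$

where $dy$ is counting measure in the discrete coordinates. The squared parameter distance $d_\Theta^2(\theta,\theta_0)$ is the minimum over relabelings of

$$
\|\pi-\pi_0\|_1^2+\sum_k\big(\|\mu_k-\mu_{0k}\|_2^2+\|B_k-B_{0k}\|_F^2\big)+\sum_{j\in\mathcal J_G}|\sigma_j^2-\sigma_{0j}^2|^2+\sum_{j\in\mathcal J_{NB}}|r_j-r_{0j}|^2 .
$$

Let $P_k$ project onto the leading $\operatorname{rank}(B_{0k})$ left singular vectors of $B_k$. Then $d_{\mathcal S}^2(\theta,\theta_0)$ is the minimum over relabelings of $\sum_k\|P_k-P_{0k}\|_F^2$. When $B_{0k}\neq0$, let $g_k$ be its smallest nonzero singular value.

### 5.2 Assumptions

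The main theorem needs only the following condition, in which $p,q,P_X$ and $\theta_0$ may depend on $n$.

**(A1) Bounded truth.** Each $B_{0k}$ has rank at most $r_{\max}$. There is $H\ge1$, independent of $n$, such that almost surely, for all $k$ and $j$,

$$
\|X\|_\infty,\quad |\eta_{0kj}(X)|,\quad |\mu_{0kj}|,\quad \|B_{0k,\cdot j}\|_2,\quad |\log\psi_{0j}|\ \le H .
$$

For a fixed truth, (A1) follows from the compact design and low-rank assumptions (B1) and (B2) of [1]. In growing dimension, it holds whenever the design, intercepts, coefficient matrices and log-dispersions are bounded uniformly in $n$.

Two further conditions are used for parameter recovery.

**(A2) Identifiability at the truth.** All $\pi_{0k}$ are positive, and $d_H(\theta,\theta_0)=0$ implies $d_\Theta(\theta,\theta_0)=0$.

**(A3) Separating design.** Call $x$ *separating* if the $K$ vectors $(\eta_{0kj}(x))_{j\notin\mathcal J_B}$ are distinct. Outside any affine hyperplane, the separating points have positive $P_X$-probability.

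For instance, (A3) holds if $X$ has a density and any two true components have different regression functions in some Gaussian or count coordinate.

**Remark 5.1 (The identifiability assumption of [1]).** Assumption (B5) of [1] asks for identifiability without specifying a range of parameters. If it is imposed on all parameters, it forces $K=1$, because weight can be moved between two equal components. It then implies (A2). It also implies (A3): if $a^\top X=b$ almost surely with $a\ne0$, then $(\mu,B)=(0,0)$ and $(-bv,av^\top)$ give the same law for every $v\in\mathbb R^q$. Condition (A2) is the form that remains meaningful for mixtures.

### 5.3 Posterior contraction and eigenspace consistency

**Theorem 5.2 (Hellinger contraction).** *Suppose that (A1) holds and $d_n=o(n/\log n)$. For a constant $M$ depending only on $H,K,r_{\max}$ and the prior constants,*

$$
\Pi\big(d_H(\theta,\theta_0)>M\varepsilon_n\mid\text{data}\big)\to0\quad\text{in probability.}
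$$

This contains [1, Theorem 5.2]. The assumptions of identifiability (B5), prior thickness and sieve entropy (B6), and positive definiteness of $\mathbb E[XX^\top]$ are not needed.

**Theorem 5.3 (Parameters and eigenspaces).** *Let $p,q,P_X,\theta_0$ be fixed and satisfy (A1)–(A3). For some $M'$,*

$$
\Pi\big(d_\Theta(\theta,\theta_0)+d_{\mathcal S}(\theta,\theta_0)>M'\varepsilon_n\mid\text{data}\big)\to0\quad\text{in probability.}
$$

*Moreover, $\|P_k-P_{0k}\|_F\le(2\sqrt2/g_k)\|B_k-B_{0k}\|_F$ whenever $B_{0k}\ne0$.*

By Remark 5.1, this contains [1, Theorems 5.3 and 5.4] for a fixed truth when (B5) is imposed on all parameters. If (B5) is imposed only at the truth, or on a set of prior probability one, the parameter rate stated there can fail.

**Proposition 5.4 (Crossing regression lines).** *Take $K=2$ and $p=q=r_{\max}=1$, with a Gaussian response and $X$ uniform on $\{0,1\}$. Let*

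$$
\pi_0=(\tfrac13,\tfrac23),\qquad \sigma_0=1,\qquad \eta_{01}(x)=x,\qquad \eta_{02}(x)=-x .
$$

*Assumptions (B1)–(B4) and (B6) of [1] hold. The model is identifiable at every parameter with distinct components and positive unequal weights, including $\theta_0$. Nevertheless, for every $M$,*

$$
\Pi\big(d_\Theta(\theta,\theta_0)\le M\varepsilon_n\mid\text{data}\big)\to0\quad\text{in probability.}
$$

**Remark 5.5 (Exact clustering).** The last result of [1], Theorem 5.5, assumes that the generating component almost surely has strictly the largest weighted density. All component densities are positive, so the component laws have the same null sets. The assumption can therefore hold only for $K=1$, where recovery of the partition is trivial.

## 6 Discussion and Conclusion

Two features keep the main proof short. First, (1.1) separates distance from complexity. The Hellinger distance enters through an exact identity for each $\theta$, so the rounding may depend on the observed design, and no comparison of empirical and integrated distances is needed. Second, we round linear predictors rather than coefficients. The coefficients can then be arbitrarily large, and the heavy tails of the multiplicative gamma process play no role.

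Some questions remain. We have not tried to remove the logarithm from $\varepsilon_n$. Unlike Theorem 5.2, Theorem 5.3 concerns fixed dimension, and it does not cover components that differ only in Bernoulli coordinates.

## Appendix A: Proofs for Section 5

Constants $c,C>0$ do not depend on $n$. We take $n$ large, so that in particular $p,q\le n$. Put

$$
E_n=\Big\{\max_{i,j}|Y_{ij}|\le n\Big\},\qquad \Theta_n=\{\theta:\ e^{-n}\le\psi_j\le n\text{ for all }j\},
$$

and let $[\eta]$ be the point of $[-n,n]$ nearest to $\eta$.

### A.1 Step 0: One rounding inequality for the three likelihoods

**Lemma A.1 (Rounding).** *Let $|y|\le n$, $\eta\in\mathbb R$, $|\eta'|\le n$ and $\psi,\psi'\in(0,n]$. If $|\eta'-[\eta]|\le n^{-5}$ and $|\log(\psi'/\psi)|\le n^{-5}$, then*

$$
f_j(y;\eta,\psi)\le e^{5/n^2}f_j(y;\eta',\psi').
$$

*Proof.* The derivatives of $\ell_j=\log f_j$ are as follows.

| Family | $\partial_\eta\ell_j$ | $\psi\,\partial_\psi\ell_j$ |
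|---|---|---|
| Gaussian | $\psi(y-\eta)$ | $\frac12-\frac12\psi(y-\eta)^2$ |
| Bernoulli | $\frac{y}{1+e^\eta}-\frac{1-y}{1+e^{-\eta}}$ | none |
| Negative binomial | $\frac{y}{1+e^\eta}-\frac{\psi}{1+e^{-\eta}}$ | $\sum_{s=0}^{y-1}\frac{\psi}{\psi+s}-\psi\log(1+e^\eta)$ |

For $|\eta|\ge n$ we have $\operatorname{sign}(\eta)\,\partial_\eta\ell_j\le ne^{-|\eta|}$. Replacing $\eta$ by $[\eta]$ thus lowers $\ell_j$ by at most $ne^{-n}\le n^{-2}$. For $|\eta|\le n$, every entry of the table is at most $2n^3$ in absolute value. Moving on to $(\eta',\psi')$ therefore lowers $\ell_j$ by at most $4n^{-2}$. ∎

### A.2 Step 1: The largest likelihood ratio

**Lemma A.2 (Sign patterns).** *If $Q_1,\dots,Q_m$ are polynomials of degree at most two on $\mathbb R^D$, then the vector $(\mathbf 1\{Q_s(u)\ge0\})_{s\le m}$ takes at most $(4m+1)^D$ values.*

*Proof.* Choose one point for each value. After adding a small positive constant to every $Q_s$, the values at these points are unchanged and no $Q_s$ vanishes there. Put

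$$
F=\prod_sQ_s^2,\qquad G=F-\delta\sum_{a=1}^Du_a^{4m+2},
$$

with $\delta>0$ so small that $G>0$ at the chosen points. The open set $\{G>0\}$ is bounded and contains no zero of any $Q_s$. Hence the chosen points lie in different components of it, and each of these components contains a local maximum of $G$.

At these maxima, $(4m+2)\delta\,u_a^{4m+1}=\partial_aF(u)$, and the right side has lower degree. By repeated substitution, every polynomial agrees at the maxima with one of degree at most $4m$ in each variable. Such polynomials form a space of dimension $(4m+1)^D$. Since polynomials interpolate every function on a finite set, there are at most $(4m+1)^D$ maxima. ∎

**Lemma A.3 (Upper bound).** *The variable $S_n=\mathbf 1_{E_n}\sup_{\theta\in\Theta_n}\Lambda_\theta$ satisfies $\mathbb E S_n\le e^{K+5}n^{18d_n}$.*

*Proof.* Condition on $X_1,\dots,X_n$. Given $\theta\in\Theta_n$, round each $\pi_k$ up to a multiple of $1/n$. Round each $\log\psi_j$ and each $[\eta_{kj}(X_i)]$ down to a multiple of $n^{-5}$. With primes denoting the resulting values, set

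$$
g(y_1,\dots,y_n)=\prod_i\sum_k\pi_k'\prod_jf_j(y_{ij};\eta'_{ikj},\psi_j').
$$

Then $\int g\le(1+K/n)^n\le e^K$. By Lemma A.1, the likelihood of $\theta$ is at most $e^5g(Y_1,\dots,Y_n)$ on $E_n$.

We count the functions $g$ that arise. There are at most $(n+1)^Kn^{7q}$ choices of $(\pi',\psi')$. The array $\eta'$ is determined by which of the inequalities

$$
\mu_{kj}+(X_i^\top L_kR_k^\top)_j\ge t,\qquad t\in n^{-5}\mathbb Z\cap(-n,n],
$$

hold. These are $2Kqn^7$ quadratic inequalities in at most $d_n$ variables, so Lemma A.2 allows at most $n^{9d_n}$ arrays. In all there are at most $n^{18d_n}$ functions $g$.

Finally, $S_n\le e^5\sum_g g(Y_1,\dots,Y_n)/\prod_if_{\theta_0}(Y_i\mid X_i)$, and each summand has conditional mean $\int g\le e^K$. ∎

### A.3 Step 2: The normalizing constant

**Lemma A.4 (Lower bound).** *Under (A1), there is $C_0$ such that $\int\Lambda_\theta\,d\Pi\ge n^{-C_0d_n}$ almost surely on $E_n$.*

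*Proof.* Let $L_{0k}$ consist of an orthonormal basis of the column space of $B_{0k}$, padded with zero columns. Put $R_{0k}=B_{0k}^\top L_{0k}$. Then $B_{0k}=L_{0k}R_{0k}^\top$, and both factors have entries bounded by $H$. Let $N_n$ be the prior event on which

- every $\log\psi_j$ and every entry of $\mu_k,L_k,R_k$ is within $n^{-7}$ of its true value, and
- $\pi=(1-1/n)\pi_0+v/n$ for a probability vector $v$ with all $v_k\ge1/(2K)$.

On $N_n$ we have $|\eta_{kj}(X_i)-\eta_{0kj}(X_i)|\le Cpn^{-7}\le n^{-5}$. Lemma A.1, with the true values as $(\eta,\psi)$, gives $\Lambda_\theta\ge(1-1/n)^ne^{-5}\ge e^{-7}$ on $E_n$.

With a fixed positive prior probability, the random hyperparameters among $\phi_k,\delta_{kh},\sigma_\mu$ all lie in $[1,2]$. Given such values, the at most $d_n$ scalars in the first condition are independent, with densities at least $c$ on the required intervals. The second condition describes a set of volume $cn^{1-K}$ on which all $\pi_k\ge1/(2Kn)$, so it has Dirichlet probability at least $n^{-C}$. Hence $\Pi(N_n)\ge n^{-C}(cn^{-7})^{d_n}$, and the lemma follows. ∎

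### A.4 Proof of Theorem 5.2: Hellinger contraction

By (A1), the $Y_{ij}$ have uniformly bounded fourth moments, so $\mathbb P(E_n^c)\le Cqn^{-3}\to0$. Each $\psi_j$ has a Gamma prior, so $\Pi(\Theta_n^c)\le Cqe^{-cn}$.

Let $A=\{\theta:d_H(\theta,\theta_0)>M\varepsilon_n\}$. On $E_n$, Lemma A.4 gives

$$
\Pi(A\mid\text{data})\le n^{C_0d_n}\Big(S_n^{1/2}\int_A\Lambda_\theta^{1/2}\,d\Pi+\int_{\Theta_n^c}\Lambda_\theta\,d\Pi\Big).
$$

We have $\mathbb E\Lambda_\theta=1$ for every $\theta$. For $\theta\in A$,

$$
\mathbb E\Lambda_\theta^{1/2}=\big(1-d_H^2(\theta,\theta_0)\big)^n\le n^{-M^2d_n}.
$$

Apply Markov's inequality separately to $S_n$ and to the two integrals, using Lemma A.3 and Fubini's theorem. The bound on the posterior becomes

$$
O_{\mathbb P}\Big(n^{(C_0+9-M^2)d_n}+q\,e^{C_0d_n\log n-cn}\Big).
$$

With $M^2=C_0+10$, this tends to zero because $d_n\log n=o(n)$. ∎

### A.5 Proof of Theorem 5.3: parameters and eigenspaces

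We first record a linear independence property. For $j\notin\mathcal J_B$, let $V_j(\eta)$ be the span of $f_j,\partial_\eta f_j,\partial_\psi f_j$ at $(\eta,\psi_{0j})$. By the table in Lemma A.1,

$$
V_j(\eta)=w_j(y)\,e^{a_j(\eta)y}\operatorname{span}\{1,y,v_j(y)\}.
$$

Here $w_j>0$, the function $a_j$ is strictly increasing, and $v_j(y)$ is either $y^2$ or $\sum_{s<y}(\psi_{0j}+s)^{-1}\sim\log y$. Comparing growth as $y\to\infty$ shows that each $V_j(\eta)$ has dimension three and that their sum over distinct $\eta$ is direct. For counts, the sum stays direct when we add $V_j(-\infty)$, the span of the point mass at zero.

For $j\in\mathcal J_B$, let $V_j(\eta)$ consist of all functions on $\{0,1\}$. Taking tensor products yields:

$(*)$ The spaces $\bigotimes_jV_j(\eta_j)$, indexed by $(\eta_j)_{j\notin\mathcal J_B}$, form a direct sum.

**Lemma A.5 (Inverse bound).** *Under the hypotheses of Theorem 5.3, $d_H(\theta,\theta_0)\ge c\min\{1,d_\Theta(\theta,\theta_0)\}$ for all $\theta$.*

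*Proof.* Otherwise there are $\theta^m$ with $d_H(\theta^m,\theta_0)=o(t_m)$, where $t_m=\min\{1,d_\Theta(\theta^m,\theta_0)\}>0$. We pass to subsequences freely. The $L^1$ distance is at most $2\sqrt2$ times the Hellinger distance, so we may assume that

$$
\|f_{\theta^m}(\cdot\mid x)-f_{\theta_0}(\cdot\mid x)\|_1=o(t_m) \tag{A.1}
$$

for $P_X$-almost every $x$. By (A3), this holds at some affinely independent separating points $x_0,\dots,x_p$.

*Convergence of the parameters.* Fix one of these points $x$. We may assume that $\pi^m$, $\psi^m$ and all $\eta_k^m(x)$ converge, allowing infinite limits. Call a component *surviving* if its limiting weight is positive. Its density is eventually at most $Cf_{\theta^m}(\cdot\mid x)$, so by (A.1) its marginals are tight and uniformly integrable.

In a Gaussian coordinate, the surviving means therefore have finite limits, and $\psi_j^m$ has a limit in $(0,\infty)$.

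In a count coordinate, the generating function is $\{1+e^\eta(1-s)\}^{-\psi}$. A tight limit is thus the point mass at zero if $\psi\to0$, and a possibly degenerate Poisson law if $\psi\to\infty$. Either case would make the true marginal a finite Poisson mixture, whose tail is too light. So $\psi_j^m$ again has a limit in $(0,\infty)$, and tightness puts the limits of the surviving predictors in $[-\infty,\infty)$.

It follows that $f_{\theta_0}(\cdot\mid x)$ is the mixture of the surviving limit components. Its $j$th marginal determines $\psi_j$. Indeed, the log-density is asymptotic to $-\psi_jy^2/2$ in the Gaussian case, and the mass function is asymptotic to $Cy^{\psi_j-1}\rho^y$, for some $\rho\in(0,1)$, in the count case. Hence $\psi^m\to\psi_0$.

The $K$ true components occupy $K$ different summands in $(*)$, and each limit component lies in a single summand. Thus all $K$ components survive and match the true ones in some order. In particular, every $\eta_k^m(x)$ has a finite limit.

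Applying this at $x_0,\dots,x_p$ shows that $\theta^m$ converges in the parameter space. By Fatou's lemma and (A2), we may relabel so that the limit is $\theta_0$.

*Linearization.* In the coordinates $(\pi,\mu,B,\psi)$, we may assume that $(\theta^m-\theta_0)/\|\theta^m-\theta_0\|$ tends to a unit vector $(\dot\pi,\dot\mu,\dot B,\dot\psi)$. Write $\dot\eta_k(x)=\dot\mu_k+\dot B_k^\top x$, and let $f_{0k}$ be the $k$th true component density. Since $t_m\le C\|\theta^m-\theta_0\|$, (A.1) and Fatou's lemma give, at each $x\in\{x_0,\dots,x_p\}$,

$$
\sum_kf_{0k}(y\mid x)\Big[\dot\pi_k+\pi_{0k}\sum_j\big(\dot\eta_{kj}(x)\,\partial_\eta\ell_j+\dot\psi_j\,\partial_\psi\ell_j\big)\Big]=0 .
$$

The derivatives in the $k$th bracket are evaluated at $(y_j;\eta_{0kj}(x),\psi_{0j})$.

By $(*)$, each bracket vanishes. Under $f_{0k}$, the terms indexed by $j$ are independent and centered. Taking means and variances shows that $\dot\pi_k=0$ and that each term vanishes. Therefore $\dot\psi_j=0$ and $\dot\eta_{kj}(x)=0$. Affine independence of $x_0,\dots,x_p$ now gives $\dot\mu=0$ and $\dot B=0$, which is impossible for a unit vector. ∎

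*Proof of Theorem 5.3.* Theorem 5.2 and Lemma A.5 give the rate for $d_\Theta$.

If $B_{0k}=0$, both projectors are zero. Otherwise, $P_kB_k$ is a best Frobenius approximation to $B_k$ of rank at most $\operatorname{rank}(B_{0k})$, so $\|(I-P_k)B_k\|_F\le\|B_k-B_{0k}\|_F$. Consequently

$$
\frac{g_k}{\sqrt2}\|P_k-P_{0k}\|_F=g_k\|(I-P_k)P_{0k}\|_F\le\|(I-P_k)B_{0k}\|_F\le2\|B_k-B_{0k}\|_F .
$$

This is the stated projector bound, and it implies $d_{\mathcal S}\le Cd_\Theta$. ∎

### A.6 Proof of Proposition 5.4: crossing regression lines

*The hypotheses.* The design is compact with $\mathbb EX^2>0$. The coefficients have rank one, the weights and variance are positive, and the components differ at $x=1$. This verifies (B1)–(B4).

By the tail argument above and $(*)$, a finite normal mixture with common variance determines that variance and its mixing distribution. If the two components are distinct, their weights can be read off at one of the design points. Positive unequal weights then label the means at both points, which proves the identifiability claim.

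Use the six coordinates $(\pi_1,\mu_1,\mu_2,B_1,B_2,\psi)$. The prior of each $B_k$ is a scale mixture of centered normals. Its density at $b\ne0$ is therefore positive, decreasing in $|b|$, and at most $1/|b|$. So the joint prior density is bounded above and away from zero near $\theta_0$ and its relabeled copy.

Besides positive mass near $\theta_0$, (B6) asks here for a sieve with polynomial covering number at radius $\varepsilon_n$ and a complement of polynomially small prior mass. Take the set on which $|\mu_k|,|B_k|,\psi,1/\psi\le n^\beta$. Each of these variables has a finite prior moment of some positive order. The mass of the complement is thus below any prescribed negative power of $n$ when $\beta$ is large. On the sieve, the densities are $n^C$-Lipschitz in $L^1$ as functions of $\theta$, which gives the covering bound.

*Failure of the rate.* Obtain $\theta_t$ from $\theta_0$ by changing the two means at $x=0$ to $2t$ and $-t$, while keeping those at $x=1$. Let $U,U'$ be independent variables equal to $2t$ and $-t$ with probabilities $\frac13$ and $\frac23$. They are centered, so the $\chi^2$ divergence of the mixture at $x=0$ from $\mathcal N(0,1)$ is

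$$
\mathbb Ee^{UU'}-1=O(t^4).
$$

Hence $d_H(\theta_t,\theta_0)=O(t^2)$.

Let $T_n$ be the set of parameters within Euclidean distance $\rho_n=n^{-1/2}/\log n$ of the segment $\{\theta_t:0\le t\le n^{-1/3}\}$. Since $d_H$ is Lipschitz near $\theta_0$, we have, uniformly on $T_n$,

$$
\mathbb E|\Lambda_\theta-1|\le\sqrt{8n}\,d_H(\theta,\theta_0)\le C\sqrt n\,(n^{-2/3}+\rho_n)\to0 .
$$

With probability tending to one, it follows that

$$
\int\Lambda_\theta\,d\Pi\ge\tfrac12\Pi(T_n)\ge cn^{-1/3}\rho_n^5 .
$$

For $W_n=\{\theta:d_\Theta(\theta,\theta_0)\le M\varepsilon_n\}$, we have $\mathbb E\int_{W_n}\Lambda_\theta\,d\Pi=\Pi(W_n)\le C\varepsilon_n^6$. Therefore

$$
\Pi(W_n\mid\text{data})=O_{\mathbb P}\Big(\frac{\varepsilon_n^6}{n^{-1/3}\rho_n^5}\Big)=O_{\mathbb P}\big(n^{-1/6}\log^8n\big),
$$

which tends to zero. ∎
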